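\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\def\X{{\mathbf X}}
\def\U{{\mathbf U}}
\def\D{{\mathbf D}}
\def\y{{\mathbf y}}
\def\w{{\mathbf w}}
\def\z{{\mathbf z}}
\def\ub{{\mathbf u}}
\def\cb{{\mathbf c}}
\def\db{{\mathbf d}}
\def\etab{{\boldsymbol\eta}}
\def\Real{{\mathbb R}}
\def\sign{\operatorname{sign}}
\def\defin{\triangleq}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A Direct Analysis of the Worst-Case Lasso Regularization Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solution of the Lasso is a piecewise linear function of the regularization
parameter. Mairal and Yu proved that, with $p$ variables, the largest possible
number of pieces is $(3^p+1)/2$. We give a short, self-contained proof of this
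theorem that does not follow the path. The upper bound comes from one inner
product. For the lower bound, we prescribe the signs of a solution and leave
the parameter unknown. A matrix identity then makes the optimality conditions
triangular, and they are solved by forward substitution. The resulting example
can be written with integers of at most $p$ decimal digits.
\end{abstract}

\section{Introduction}
The Lasso \citep{tibshirani} selects variables in a linear model by adding an
$\ell_1$-penalty to the least-squares loss. The right weight for this penalty is
rarely known in advance, so one often wants the solutions for all weights at
once. They form the regularization path, which is piecewise linear and which
homotopy methods compute one segment at a time \citep{osborne,efron}. The cost
of these methods is therefore governed by the number of segments.

This number is usually moderate. In the worst case it is exponential, as for
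the simplex algorithm \citep{klee}, parametric linear complementarity problems
\citep{murty78}, and support vector machines \citep{gartner}. \citet{mairal}
found its exact maximum, $(3^p+1)/2$ for $p$ variables. They prove the lower
bound by adding one variable at a time and showing that a path with $k$ segments
becomes a path with $3k-1$ segments. This requires expressing the new path
through a reparameterization of the old one, bounding its complexity,
identifying its first $k$ segments, and finding the others by continuity
arguments and a limit at zero regularization.

Later work gives smaller bounds for randomly perturbed data \citep{li} and for
normalized data \citep{dragovic}. The closest to ours is that of
\citet[Theorem~4.3]{sharma}, who makes the example of Mairal and Yu explicit,
with $O(p\log p)$ bits per entry, by estimating the smallest kink and then
invoking their recursion. We know of no earlier proof of the exact count that
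avoids this recursion.

Our contribution is such a proof. Given a sign pattern, we compute in one pass
over its entries a point of the path having this pattern or its opposite. Each
pattern is handled separately, on one fixed problem. We never compare two paths,
locate a kink, or determine the order of the segments, and the only estimate
needed is $\sum_{m\geq1}8m\,10^{-m}<1$. As a by-product, $O(p)$ bits per entry
suffice. We also shorten the proof of the upper bound, which no longer uses an
auxiliary Lasso problem or the monotonicity of the $\ell_1$-norm along a path.

Several ingredients are borrowed. The shape of the example, the counting of
segments by sign patterns, and the idea of excluding opposite patterns are those
of \citet{mairal}. The factorization of the design used below appears in
\citet{sharma}, whose Lemma~4.2 deduces from the count $(3^p+1)/2$ that every
pair of opposite patterns is represented; we argue in the other direction. The
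triangular matrix of ones and twos is classical: \citet{murty78} used it to
obtain a line crossing all complementary cones
\citep[see also][Chapter~6]{murty88}, and \citet{fathi} used its Gram matrix.
Finally, certifying a sign pattern by building a solution of the optimality
conditions is a standard technique \citep[see][]{wainwright}. What we add is the
elimination of the regularization parameter that makes these conditions
triangular.

Section~\ref{sec:background} proves the elementary facts about the Lasso that we
need, and Section~\ref{sec:worst} proves the theorem.

\section{Background on the Lasso}\label{sec:background}
Given $\y$ in $\Real^n$, $\X$ in $\Real^{n\times p}$ and $\lambda>0$, we consider
the problem
\begin{equation}
  \min_{\w\in\Real^p}\ \frac12\|\y-\X\w\|_2^2+\lambda\|\w\|_1. \label{eq:lasso}
\end{equation}
We write $\cb(\w)\defin\X^\top(\y-\X\w)$, and we call the vector $\sign(\w)$ in
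$\{-1,0,1\}^p$ the \emph{pattern} of $\w$.

\begin{lemma}[{\bfseries Optimality Conditions}]\label{lemma:opt}
The solutions of~(\ref{eq:lasso}) are the vectors $\w$ such that, for every $j$,
\begin{equation}
  c_j(\w)=\lambda\sign(w_j)~~\text{if}~~w_j\neq0,
  \qquad |c_j(\w)|\leq\lambda~~\text{if}~~w_j=0. \label{eq:opt}
\end{equation}
\end{lemma}
\begin{proof}
The objective is convex, and its derivative at $\w$ in the direction $\db$ is
\[
  \sum_{j:\,w_j\neq0}\big(\lambda\sign(w_j)-c_j(\w)\big)d_j
  +\sum_{j:\,w_j=0}\big(\lambda|d_j|-c_j(\w)d_j\big).
\]
This is nonnegative for all $\db$ exactly when~(\ref{eq:opt}) holds.
\end{proof}

Our only assumption is that~(\ref{eq:lasso}) has a unique solution
$\w^\star(\lambda)$ for each $\lambda>0$. This covers the setting of
\citet{mairal}, where the columns of $\X$ indexed by
$J\defin\{j:|c_j(\w)|=\lambda\}$ are linearly independent at every solution
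$\w$. Indeed, by strict convexity of the squared norm, all solutions for a given
$\lambda$ share the same $\X\w$, hence the same $J$. They vanish outside $J$
by~(\ref{eq:opt}), so independence makes them equal.

The \emph{regularization path} is the function $\lambda\mapsto\w^\star(\lambda)$.
Its \emph{number of linear segments} is the least number of intervals that cover
$(0,\infty)$ and on each of which it is affine. As in \citet{mairal}, the
half-line where $\w^\star=0$ is counted. We say that $\lambda$ is \emph{strict}
if all the inequalities in~(\ref{eq:opt}) are strict at $\w^\star(\lambda)$. The
next lemma lets us count patterns instead of segments.

\begin{lemma}[{\bfseries Patterns and Linear Segments}]\label{lemma:segments}
~\newline
(i) If $k$ patterns occur on the path, then it has at most $k$ linear segments.\newline
(ii) If the path is affine on an interval $I$, then all strict values in $I$
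give the same pattern.
\end{lemma}
\begin{proof}
(i) Once $\sign(\w)$ is fixed, the conditions~(\ref{eq:opt}) are linear in
$(\lambda,\w)$. The points $(\lambda,\w^\star(\lambda))$ with a given pattern
thus form a convex set. A convex subset of the graph of $\w^\star$ is the graph
of an affine function on an interval.

(ii) Let $\lambda\neq\lambda'$ be strict values in $I$, and suppose that
$s\defin\sign(w_j^\star(\lambda))\neq0$. For $\mu$ in $I$ close to $\lambda$,
the sign of $w_j^\star(\mu)$ is still $s$, so $c_j(\w^\star(\mu))=s\mu$. Both
sides are affine on $I$, so this equality also holds at $\mu=\lambda'$. As
$\lambda'$ is strict, it forces $\sign(w_j^\star(\lambda'))=s$. The same applies
with $\lambda$ and $\lambda'$ exchanged.
\end{proof}

Since limits of minimizers are minimizers, each affine formula found in~(i)
remains valid at the positive endpoints of its interval. The path is therefore
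continuous, and its number of segments is the usual one, namely the number of
kinks plus one.

\section{Worst-Case Complexity}\label{sec:worst}
The $3^p$ patterns fall into $(3^p+1)/2$ classes $\{\etab,-\etab\}$, one of which
is $\{0\}$. We show that every path contains at most one pattern from each
class, and that one particular path meets all the classes.

\begin{proposition}[{\bfseries No Opposite Patterns}]\label{prop:upper}
If both $\etab$ and $-\etab$ occur on a path, then $\etab=0$.
\end{proposition}
\begin{proof}
Let $\w$ and $\w'$ be solutions for $\lambda$ and $\lambda'$, with patterns
$\etab$ and $-\etab$. Then $\db\defin\w-\w'$ has pattern $\etab$,
and~(\ref{eq:opt}) gives $c_j(\w)-c_j(\w')=(\lambda+\lambda')\eta_j$ whenever
$d_j\neq0$. Hence
\[
  (\lambda+\lambda')\|\db\|_1=\db^\top\big(\cb(\w)-\cb(\w')\big)
  =-\|\X\db\|_2^2\leq0,
\]
so that $\db=0$ and $\etab=0$.
\end{proof}

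For the lower bound, we take $n=p$ and
\begin{equation}
  \y\defin\begin{bmatrix}1\\1\\\vdots\\1\end{bmatrix},\quad
  \U\defin\begin{bmatrix}
    1&2&\cdots&2\\ 0&1&\ddots&\vdots\\ \vdots&\ddots&\ddots&2\\ 0&\cdots&0&1
  \end{bmatrix},\quad
  \D\defin\operatorname{diag}(10^{-1},\ldots,10^{-p}),\quad
  \X\defin\U\D. \label{eq:example}
\end{equation}
The matrix $\X$ is invertible, so the independence condition of
Section~\ref{sec:background} holds and solutions are unique. The key property of
the example is the identity
\begin{equation}
  \U+\U^\top=2\y\y^\top. \label{eq:identity}
\end{equation}

\begin{proposition}[{\bfseries Every Pattern up to Sign}]\label{prop:lower}
For the data~(\ref{eq:example}) and every $\etab$ in $\{-1,0,1\}^p$, there is a
strict value $\lambda>0$ such that $\w^\star(\lambda)$ has pattern $\etab$ or
$-\etab$.
\end{proposition}

The idea is to look for a solution $\w=\z/t$ with $\lambda=1/|t|$, where we are
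free to choose both $\z$ and $t$. We take for $t$ a linear function of $\z$ such
that, by~(\ref{eq:identity}), the $j$-th optimality condition involves only
$z_1,\ldots,z_j$. The scaling $\D$ makes the influence of $z_1,\ldots,z_{j-1}$ so
small that all three signs remain available for $z_j$.

\begin{proof}
For $\etab=0$, any $\lambda>\|\X^\top\y\|_\infty$ will do. We now assume
$\etab\neq0$.

\medskip\noindent{\bfseries Reduction to a triangular system}:\newline
For $\ub$ in $\Real^p$, set $\z\defin\D^{-2}\ub$ and
$t\defin2\y^\top\D^{-1}\ub$. By~(\ref{eq:identity}),
\[
  \X^\top(t\y-\X\z)=\D\U^\top(2\y\y^\top-\U)\D^{-1}\ub
  =\D(\U^\top)^2\D^{-1}\ub.
\]
The matrix $(\U^\top)^2$ is lower triangular with unit diagonal, and the entries
of its $m$-th subdiagonal equal $2+4(m-1)+2=4m$. Therefore
\begin{equation}
  \big[\X^\top(t\y-\X\z)\big]_j=u_j+e_j,\qquad\text{where}\quad
  e_j\defin\sum_{m=1}^{j-1}\frac{4m}{10^m}\,u_{j-m}. \label{eq:triangular}
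\end{equation}

\noindent{\bfseries Forward substitution}:\newline
For $j=1,\ldots,p$ in turn, choose
\[
  u_j\defin\eta_j-e_j~~\text{if}~~\eta_j\neq0,\qquad
  u_j\defin0~~\text{if}~~\eta_j=0.
\]
If $|u_i|\leq2$ for all $i<j$, then
\[
  |e_j|\leq\sum_{m\geq1}\frac{8m}{10^m}=\frac{80}{81}<1,
\]
and so $|u_j|\leq2$ as well. Thus $|e_j|<1$ for all $j$, which gives
$\sign(\z)=\sign(\ub)=\etab$. Moreover, by~(\ref{eq:triangular}),
\begin{equation}
  \big[\X^\top(t\y-\X\z)\big]_j=\sign(z_j)~~\text{if}~~z_j\neq0,\qquad
  \Big|\big[\X^\top(t\y-\X\z)\big]_j\Big|<1~~\text{if}~~z_j=0.
  \label{eq:scaled}
\end{equation}

\noindent{\bfseries Rescaling}:\newline
By~(\ref{eq:scaled}), $0<\|\z\|_1=\z^\top\X^\top(t\y-\X\z)$. The right side is
nonpositive if $t=0$, so $t\neq0$. Dividing~(\ref{eq:scaled}) by $t$ shows that
$\w\defin\z/t$ satisfies~(\ref{eq:opt}) for $\lambda\defin1/|t|$, with strict
inequalities. Its pattern is $\sign(t)\etab$.
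\end{proof}

The theorem of \citet{mairal} follows from the two propositions.

\begin{theorem}[{\bfseries Worst-Case Complexity}]\label{thm:main}
Let $p\geq1$. For any number of observations, a Lasso problem with $p$ variables
and a unique solution for each $\lambda>0$ has a regularization path with at
most $(3^p+1)/2$ linear segments. The data~(\ref{eq:example}) attain this number.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:upper}, at most $(3^p+1)/2$ patterns occur on a path,
and Lemma~\ref{lemma:segments}(i) gives the upper bound. For the
data~(\ref{eq:example}), Proposition~\ref{prop:lower} provides $(3^p+1)/2$ strict
values with distinct patterns, one for each class. By
Lemma~\ref{lemma:segments}(ii), no two of them lie in an interval on which the
path is affine.
\end{proof}

We add two remarks, neither of which is needed for the theorem:
\begin{itemize}
\item Multiplying $\X$ by a positive constant only rescales $\lambda$ and $\w$.
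The matrix $10^p\X$, whose entries are integers of at most $p$ decimal digits,
is thus also a worst-case design.
\item The proof tells us which of $\etab$ and $-\etab$ occurs. If $j$ is the last
index with $\eta_j\neq0$, then
\[
  \frac{t}{2\cdot10^j}=u_j+\sum_{m=1}^{j-1}\frac{u_{j-m}}{10^m}
  =\eta_j-\sum_{m=1}^{j-1}\frac{4m-1}{10^m}\,u_{j-m}.
\]
The last sum is less than $1$ in absolute value, so $\sign(t)=\eta_j$. The
nonzero patterns on the path are exactly those whose last nonzero entry is $+1$.
\end{itemize}

\subsection{Numerical Example}
For $p=2$, the rows of $\X$ are $(0.1,\,0.02)$ and $(0,\,0.01)$, and the solution
is zero for $\lambda\geq1/10$. Table~\ref{table:example} lists the points that
the proof produces on the four other segments. Each row can be checked
against~(\ref{eq:opt}) by hand.

\begin{table}[ht]
\centering
\caption{The construction of Proposition~\ref{prop:lower} for $p=2$.}
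\label{table:example}
\medskip
\begin{tabular}{|c||c|c|c|c|}
\hline
$\etab$ & $\ub$ & $\lambda$ & $\w^\star(\lambda)$ & $\cb(\w^\star(\lambda))/\lambda$\\
\hline\hline
$(1,0)$  & $(1,\,0)$    & $1/20$  & $(5,\,0)$           & $(1,\,0.4)$\\ \hline
$(1,1)$  & $(1,\,0.6)$  & $1/140$ & $(5/7,\,300/7)$     & $(1,\,1)$\\ \hline
$(0,1)$  & $(0,\,1)$    & $1/200$ & $(0,\,50)$          & $(0,\,1)$\\ \hline
$(-1,1)$ & $(-1,\,1.4)$ & $1/260$ & $(-5/13,\,700/13)$  & $(-1,\,1)$\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
We have derived the exact worst-case complexity of the Lasso path directly from
the optimality conditions. One inner product excludes opposite patterns, and one
triangular system produces every pattern up to sign. The recursion of
\citet{mairal} gives further information, since it extends other starting
problems and lists the segments in order, but the count $(3^p+1)/2$ does not
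depend on it. The direct argument also shows that a fixed ratio between the
scales of consecutive columns is enough to reach the worst case in every
dimension.

\end{document}
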